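# Laws of Arbitrary Events: Non-Axiomatisability and a Gap Theorem for Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of Dynamic Epistemic Logic (DEL) are schemes, built from letters for events, their preconditions, and conjunctions over indistinguishable events. Call such a scheme a *law* if all its instances are valid. Over S5 with finitely many agents, and at least two, we prove that the set of laws is $\Pi^0_1$-complete. Hence no effective calculus derives exactly the laws. This holds even if the conjunctions have only two uses: to say that a formula holds after each of the events, and to say that all of them are executable. Without the second use, the laws are decidable and coincide with the schemes derivable in the event store calculus of Lerouvillois and Poggiolesi. For arbitrary schemes, derivability in that calculus is undecidable, and we characterise it in two ways. A scheme is derivable if and only if it is valid in infinitary DEL, and also if and only if its instances have cut-free, tree-like proofs of polynomial size in the corresponding calculus with concrete events. Every other law has instances that need exponentially large proofs of this kind.

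**Keywords:** proof theory; dynamic epistemic logic; event models; hypersequents; undecidability; proof complexity

## 1 Introduction

Dynamic Epistemic Logic extends multi-agent S5 with modalities for epistemic events (Baltag, Moss and Solecki, 1998; van Ditmarsch, van der Hoek and Kooi, 2007). It is decidable and has a short complete axiomatisation. Yet its central axiom,

$$[e]K_aA\;\leftrightarrow\;\Big(\mathrm{pre}(e)\to\bigwedge_{e\sim_a x}K_a[x]A\Big),\tag{1}$$

is not a formula of DEL. The letter $e$ stands for any event of any finite event model, and the length of the conjunction depends on that choice. Let us call such an expression a *scheme*, and call it a *law* when all its instances are valid. The completeness theorem for DEL provides a proof of each instance of a law. It leaves open whether the law itself has a proof.

For schemes with letters for formulas only, this question was raised by van Benthem (2006). In public announcement logic, Holliday, Hoshi and Icard (2012, 2013) axiomatised the valid schemes for infinitely many agents, and proved them decidable for finitely many introspective agents. In their setting the shape of the event model is fixed. Letters for arbitrary events appear in the algebraic semantics of Baltag, Coecke and Sadrzadeh (2007) and in the display calculus of Frittella et al. (2016).

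The hypersequent calculus of Lerouvillois and Poggiolesi (2026) brings every ingredient of (1) into the object language. It has variables for events, treats their preconditions as atoms, and records their indistinguishability in an *event store*. It is therefore a natural candidate for a calculus of laws. Its authors leave decidability, counter-model construction and complexity bounds for future work. As far as we know, the laws themselves have not been determined for any of these languages with event letters.

Our aim is to determine how far the laws can be axiomatised, and which of them the event store captures. We work over S5 with a finite set of at least two agents, and prove the following.

1. **The laws are not recursively axiomatisable** (Theorem 8). They form a $\Pi^0_1$-complete set, and derivability in the event store calculus is $\Sigma^0_1$-complete. Both results hold in a fragment that can be written without bound variables. It adds to ordinary DEL only expressions such as "$A$ holds after every event that $a$ considers possible" and "all these events are executable".

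2. **Joint executability is responsible** (Theorem 9). Without expressions of the second kind, the laws of this fragment are decidable and the calculus derives all of them.

3. **The calculus axiomatises the laws of infinitary DEL** (Theorem 5), where event models and conjunctions in preconditions may be countable.

4. **The calculus derives exactly the laws whose instances have short cut-free, tree-like proofs** (Theorem 10). For each law, either all instances have such proofs of polynomial size, or some instances require exponential size.

With free use of bound variables, undecidability is to be expected, since $\langle x\rangle\mathrm{pre}(y)$ resembles a binary predicate. The first result needs no such device. It also needs neither common knowledge nor iteration, in contrast with Miller and Moss (2005). Instead, two successive updates produce a three-dimensional structure, as in products of modal logics (Gabbay et al., 2003).

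Three further ideas come from earlier work. Our auxiliary semantics is a variant of the protocol models of van Benthem et al. (2009). Making a valuation definable by attaching structure that a given formula cannot see is an idea of Holliday, Hoshi and Icard. The fourth result is modelled on the gap theorem of Riis (2001) for tree resolution.

*Section* 2 defines schemes and their semantics. *Section* 3 presents the calculus, and *Section* 4 proves it complete for the auxiliary semantics. *Section* 5 realises that semantics by actual event models. *Sections* 6 and 7 contain the negative and the positive result on axiomatisability, and *Section* 8 the gap theorem. *Section* 9 concludes.

## 2 Schemes and Laws

We fix a countably infinite set of atoms and a finite set of agents containing two distinct agents $a$ and $b$. The letter $c$ ranges over agents.

**Definition 1 (DEL).** An *epistemic model* $\mathcal M=(W,\sim,V)$ has an equivalence relation $\sim_c$ for each agent and a valuation $V$. An *event model* $\mathrm M=(E,\sim,\mathrm{pre})$ has a finite set of events, an equivalence relation for each agent, and a precondition formula for each event. Formulas are built from atoms by $\neg$, $\land$, $K_c$ and $[\mathrm M,f]$, where $f\in E$.

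The model $\mathcal M\times\mathrm M$ consists of the pairs $(w,f)$ with $\mathcal M,w\vDash\mathrm{pre}(f)$. Its relations are defined componentwise, and $(w,f)$ satisfies the same atoms as $w$. The formula $[\mathrm M,f]A$ is true at $w$ if either $(w,f)$ is not in this model or $A$ is true there.

We use the usual abbreviations, including $\hat K_c$ and $\langle\cdot\rangle$. By reduction to multi-agent S5, validity in DEL is decidable and every invalid formula has a finite counter-model.

**Definition 2 (Schemes).** With $t,x$ ranging over event variables, *schemes* are given by

$$A::=p\mid\mathrm{pre}(t)\mid\neg A\mid A\land A\mid K_cA\mid[t]A\mid\bigwedge_{t\sim_c x}A.$$

The last construct binds $x$. Free variables are called *letters*, and we assume that no variable is both free and bound. The *depth* $d(A)$ is $0$ for atoms and $1$ for $\mathrm{pre}(t)$. Boolean connectives take the maximum, and each of the last three constructs adds $1$.

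**Definition 3 (Instances and laws).** Let $\mathrm M$ be an event model, and let $g$ assign events of $\mathrm M$ to the letters of $A$. The corresponding *instance* of $A$ is the DEL formula obtained by substituting these events and writing out all conjunctions and preconditions. A scheme is a *law* if all its instances are valid.

*Infinitary instances* are defined in the same way, except that $E$ may be countable and the preconditions are epistemic formulas in which countable conjunctions are allowed.

One event model for all letters suffices, since we can take disjoint unions. Separate letters for formulas are also unnecessary. If $f$ is used nowhere else, the instances of $\mathrm{pre}(f)$ are arbitrary formulas. We call such a scheme a *formula letter* and write it with a capital $P,S,U,\dots$

For a word $\sigma=c_1\cdots c_n$ of agents, let $e/\sigma$ denote the set of events reachable from $e$ by successive steps along $\sim_{c_1},\dots,\sim_{c_n}$. Put

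$$[e/\sigma]A:=\bigwedge_{e\sim_{c_1}x_1}\cdots\bigwedge_{x_{n-1}\sim_{c_n}x_n}[x_n]A,\qquad \mathrm{pre}(e/\sigma):=\bigwedge_{e\sim_{c_1}x_1}\cdots\bigwedge_{x_{n-1}\sim_{c_n}x_n}\mathrm{pre}(x_n),$$

where the $x_i$ do not occur in $A$. For the empty word these are $[e]A$ and $\mathrm{pre}(e)$.

**Definition 4 (Two fragments).** The *variable-free schemes* are given by

$$A::=p\mid\mathrm{pre}(e/\sigma)\mid\neg A\mid A\land A\mid K_cA\mid[e/\sigma]A.$$

A *box scheme* is a variable-free scheme in which $\mathrm{pre}(e/\sigma)$ occurs only with $\sigma$ empty.

**Example 1.** Axiom (1) is equivalent to the box scheme $[e]K_aP\leftrightarrow(\mathrm{pre}(e)\to K_a[e/a]P)$. For a law of another kind, write $x\sqsubseteq y$ for $K_a(\mathrm{pre}(x)\to\mathrm{pre}(y))$. Then

$$\bigwedge_{e\sim_ax}\bigwedge_{e\sim_ay}(x\sqsubseteq y\lor y\sqsubseteq x)\;\to\;\bigvee_{e\sim_ax}\bigwedge_{e\sim_ay}y\sqsubseteq x\tag{2}$$

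is a law, because a finite total preorder has a greatest element.

A scheme never looks inside a precondition. It depends only on which sequences of events are executable at which worlds, and this suggests the following semantics.

**Definition 5 (History models).** A *history model* $\mathcal H$ consists of an epistemic model with domain $W$, a set $E$ with an equivalence relation for each agent, and a set $H\subseteq W\times E^*$ of *histories*. The set $H$ contains every $(w,\epsilon)$, which we identify with $w$, and is closed under prefixes. Two histories are $\sim_c$-related if they have the same length and are related componentwise.

For $h=(w,\alpha)$ we write $hf$ for $(w,\alpha f)$. Truth at $h$ under an assignment $g$ is defined by the Boolean clauses and the following.

- $p$ is true iff $w\in V(p)$.
- $\mathrm{pre}(t)$ is true iff $h\,g(t)\in H$.
- $K_cA$ is true iff $A$ is true at all $h'\sim_c h$ in $H$.
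- $[t]A$ is true iff $h\,g(t)\notin H$ or $A$ is true at $h\,g(t)$.
- $\bigwedge_{t\sim_cx}A$ is true iff $A$ is true at $h$ under $g[x:=f]$ for all $f\sim_cg(t)$.

A scheme is *valid* in $\mathcal H$ if it is true at every world under every assignment. We call $\mathcal H$ *finite*, or *countable*, if both $W$ and $E$ are.

**Lemma 1.** *Given $\mathcal M$ and $\mathrm M$, let $H$ consist of the worlds of $\mathcal M$, $\mathcal M\times\mathrm M$, $\mathcal M\times\mathrm M\times\mathrm M$, and so on. A scheme is true at $h\in H$ under $g$ iff its instance is true at $h$ in the corresponding product. The same holds for infinite event models and infinitary preconditions.*

*Proof.* By induction on the scheme, since the clauses coincide. ∎

The law (2) fails in an infinite history model. Take $W=E=\mathbb N$ with universal relations, and let $(w,f)\in H$ iff $w\le f$.

## 3 The Calculus IDHS

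We recall the rules of Lerouvillois and Poggiolesi (2026) as they apply to schemes, in a compact notation.

A *hypersequent* has finitely many *components* $u,v,\dots$, which represent worlds. For each agent $c$ they are partitioned into *$c$-classes*. It also has finitely many *cells* $(u,\alpha)$, where $\alpha$ is a sequence of event variables. The cell represents the world $u$ after the events $\alpha$, and carries a sequent $\Gamma(u,\alpha)\Rightarrow\Delta(u,\alpha)$ of finite sets of schemes.

Finally, a hypersequent has an *event store*, a finite set of expressions $s\sim_ct$. We write $\approx_c$ for the equivalence relation that they generate, extended componentwise to sequences.

An *axiom* is a hypersequent in which some cell has the same scheme on both sides. The rules for $\neg$ and $\land$ are the classical ones, applied within a cell. The other rules are listed below, to be read bottom-up. Each premise contains the whole conclusion, and a cell is created whenever it is needed.

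| Rule | The conclusion contains | The premises add |
|---|---|---|
| (L$\bigwedge$) | $\bigwedge_{t\sim_cx}B\in\Gamma(u,\alpha)$, with $s\approx_ct$ | $B[s/x]\in\Gamma(u,\alpha)$ |
| (R$\bigwedge$) | $\bigwedge_{t\sim_cx}B\in\Delta(u,\alpha)$ | $t\sim_cy$ and $B[y/x]\in\Delta(u,\alpha)$, with $y$ fresh |
| (L$[\cdot]$) | $[t]B\in\Gamma(u,\alpha)$ | first premise: $\mathrm{pre}(t)\in\Delta(u,\alpha)$; second premise: $B\in\Gamma(u,\alpha t)$ |
| (R$[\cdot]$) | $[t]B\in\Delta(u,\alpha)$ | $\mathrm{pre}(t)\in\Gamma(u,\alpha)$ and $B\in\Delta(u,\alpha t)$ |
| (LK) | $K_cB\in\Gamma(u,\alpha)$ and a cell $(v,\beta)$, with $v$ in the $c$-class of $u$ and $\beta t_1\cdots t_j\approx_c\alpha$, $j\ge0$ | premise $i\le j$: $\mathrm{pre}(t_i)\in\Delta(v,\beta t_1\cdots t_{i-1})$; last premise: $B\in\Gamma(v,\beta t_1\cdots t_j)$ |
| (RK) | $K_cB\in\Delta(u,\alpha)$ | a new component $v$ in the $c$-class of $u$, alone in its other classes; $\alpha\sim_c\chi$ for a sequence $\chi$ of fresh variables; $B\in\Delta(v,\chi)$ |
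| (At) | an atom $p$ on one side of $(u,\alpha t)$ | $p$ on the same side of $(u,\alpha)$ |
| (Recall) | a cell $(u,\alpha t)$ | $\mathrm{pre}(t)\in\Gamma(u,\alpha)$ |

We call this calculus **IDHS**. Derivations are finite trees, and there is no cut rule. A scheme $A$ is *derivable* if the hypersequent with a single cell $(u,\epsilon)$, carrying $\Rightarrow A$, is derivable. We call this $u$ the *root*.

**Remark 1.** No rule of the original calculus enumerates the events of a concrete event model. Read literally, the rules therefore do not derive $[e]K_ap$ when $e$ is the public announcement of $p$. Indeed, they remain sound if $a$ confuses $e$ with an event that is always executable. The completeness theorem stated there for concrete formulas thus requires a case distinction on events, as in Section 8. We do not rely on that theorem.

## 4 Soundness and Completeness

**Theorem 2.** *A scheme is derivable in* IDHS *iff it is valid in all history models. An underivable scheme fails in a countable one.*

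*Proof.* For soundness, take an assignment that respects the store, and a map from components to worlds that sends each $c$-class into a $\sim_c$-class. Say that they *refute* a hypersequent if every cell is sent to a history at which its left schemes are true and its right schemes are false.

No axiom is refuted. If the conclusion of a rule is refuted, so is one of its premises. For (R$\bigwedge$) and (RK), interpret the new objects by witnesses. For (LK), take the last premise if $(v,\beta t_1\cdots t_j)$ is sent to a history, and otherwise the premise of the first $t_i$ that is not executable. The other rules are immediate.

For completeness, suppose that $A$ is not derivable. Starting from $\Rightarrow A$, build an increasing sequence of underivable hypersequents by applying rules bottom-up, always keeping an underivable premise. Schedule the rules so that every application that becomes possible is eventually made. The rules (R$\bigwedge$) and (RK) are applied once for each principal scheme and cell.

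In the union of this sequence, let $W$ be the set of components with their classes. Let $E$ be the set of free variables, with the relations $\approx_c$. Let $H$ contain all cells, and also $(u,\alpha t)$ whenever $\mathrm{pre}(t)\in\Gamma(u,\alpha)$. By (Recall), $H$ is closed under prefixes and contains $W$. Put $u\in V(p)$ iff $p\in\Gamma(u,\epsilon)$.

We show by induction that, under the identity assignment, left schemes are true and right schemes are false at their cells.

- For atoms, use (At) and the fact that no axiom occurs in the sequence.
- If $\mathrm{pre}(t)\in\Gamma(u,\alpha)$, it is true by definition. If $\mathrm{pre}(t)\in\Delta(u,\alpha)$, it is not in $\Gamma(u,\alpha)$. Then $(u,\alpha t)$ is not a cell, by (Recall), and so it is not in $H$.
- Let $K_cB\in\Gamma(u,\alpha)$, and let $(v,\beta)\in H$ be $\sim_c$-related to $(u,\alpha)$. If $(v,\beta)$ is a cell, (LK) with $j=0$ gives $B\in\Gamma(v,\beta)$. Otherwise $\beta=\beta't$ with $\mathrm{pre}(t)\in\Gamma(v,\beta')$. When (LK) was applied with $j=1$, keeping its first premise would have led to an axiom. So again $B\in\Gamma(v,\beta)$.

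Each remaining case follows directly from the corresponding rule. ∎

The original rules differ from ours in a few details. They restrict axioms to $p$ and $\mathrm{pre}(x)$, split (Recall) in two, and allow (LK) with $j>0$ only for absent cells. They also delete the principal scheme, except in (L$\bigwedge$), (LK) and (At). The proof above works under all these restrictions, so both formulations derive the same schemes.

## 5 Universal Event Models

In a history model, executability may depend on the past in an arbitrary way. In DEL it must be defined by formulas, and a formula has no direct access to past events. We now show that formulas can recover them.

The idea is to add distant worlds, each of which survives the $i$-th update only under one particular event. Such a world is reachable in a given number of steps only if the actual $i$-th event is close to that event. Two distance measurements of this kind will identify the event.

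Fix a scheme $A$ of depth at most $d$, with $d\ge1$, and put $L=d+3$. For $c\in\{a,b\}$, let $c_1,c_2,\dots$ alternate between $a$ and $b$, starting with $c$. Write $\Diamond_cB$ for $\hat K_{c_1}\cdots\hat K_{c_L}B$.

**Definition 6 (Nodes and probes).** For $1\le k\le\omega$, we form a forest of *nodes* with one tree for each letter of $A$. The initial nodes have depth $0$. Let $\nu$ be a node of depth less than $d+L$, and let $c$ be an agent such that $\nu$ is not itself a $c$-child. Then $\nu$ has the *$c$-children* $\nu(c,n,s)$, for all natural numbers $0\le n\le k$ and $s\in\{0,1\}$. These children and $\nu$ form a $\sim_c$-class with *head* $\nu$. All remaining classes are singletons. The nodes $\nu(c,n,0)$ and $\nu(c,n,1)$ are *twins*.

A node is *low* if its depth is at most $d$, and a sequence is low if all its nodes are. For low $\nu$ and $c\in\{a,b\}$, the *$c$-probe* of $\nu$ is the following path $\nu=\nu_0,\dots,\nu_L$. The node $\nu_1$ is the twin of $\nu$ if $\nu$ is a $c$-child, and is $\nu(c,0,0)$ otherwise. For $i>1$, $\nu_i=\nu_{i-1}(c_i,0,0)$. We write $\nu^c$ for the endpoint.

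Call two nodes adjacent if they share a class. The two probes of $\nu$ form a path of length $2L$ whose consecutive steps lie in different classes. The incidence graph of nodes and classes is a forest, so this is the unique shortest path between its endpoints. Hence

$$\nu\text{ is the only node within distance }L\text{ of both }\nu^a\text{ and }\nu^b.\tag{3}$$

**Definition 7 (Universal event models).** Take atoms $z_i$, $z_{i,\lambda}$ and $r_{\beta,\nu}$ that do not occur in $A$. Here $1\le i\le d$, $\lambda$ and $\nu$ are nodes, and $\beta$ is a low sequence of length less than $d$. Put $\mathrm{St}_0:=\Diamond_az_1$, and $\mathrm{St}_l:=\Diamond_az_{l+1}\land\neg\Diamond_az_l$ for $0<l<d$.

The event model $\mathrm U_k$ has the nodes as its events. The precondition of $\nu$ is the conjunction of the negations of the following *clauses*, for all $l<d$:

- (C1) $\ \mathrm{St}_l\land z_{l+1}$;
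- (C2) $\ \mathrm{St}_l\land z_{l+1,\lambda}$, for each $\lambda\ne\nu$;
- (C3) $\ \mathrm{St}_l\land r_{\beta,\nu}\land\bigwedge_{i\le l}\big(\Diamond_az_{i,\beta_i^a}\land\Diamond_bz_{i,\beta_i^b}\big)$, for each low $\beta=\beta_1\cdots\beta_l$.

The last conjunct of (C3) is omitted when $l=0$. We denote by $A_k$ the instance of $A$ that sends each letter to the initial node of its tree.

For finite $k$, $\mathrm U_k$ is an ordinary event model, of size polynomial in $k$. The instance $A_\omega$ is infinitary.

Now fix a history model $\mathcal H$ and an assignment $g$. A *labelling* is a map $\pi$ from nodes to $E$ such that:

- the initial node for the letter $e$ has label $g(e)$;
- $\pi(\nu(c,n,0))=\pi(\nu(c,n,1))\sim_c\pi(\nu)$;
- $\pi(\nu(c,0,s))=\pi(\nu)$.

Thus every labelling is constant along each probe. A labelling is *full* if it maps every class with a head onto a class of $E$. Full labellings exist when $|E|\le k$.

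Each labelling determines an epistemic model $\mathcal M_\pi$. Its domain is $(W\times\{0,\dots,d+1\})\cup Z$, where $Z$ consists of the symbols $z_i$ and $z_{i,\lambda}$. We call $j$ the *layer* of $(w,j)$. Layers $j$ and $j+1$ are linked for $a$ if $j$ is even, and for $b$ if $j$ is odd. The relation $\sim_c$ is the least equivalence relation such that:

- $(w,j)\sim_c(v,j')$ whenever $w\sim_cv$ and the two layers are equal or linked for $c$;
- any two members of $(W\times\{d+1\})\cup Z$ are related.

Each $z\in Z$, as an atom, is true only at itself. All other atoms are false on $Z$. At $(w,j)$, the atoms of $A$ have their values at $w$, and $r_{\beta,\nu}$ is true iff $(w,\pi(\beta\nu))\notin H$. Only the atoms $r_{\beta,\nu}$ depend on $\pi$.

We next describe what the updates of $\mathcal M_\pi$ should contain. A *point* is a pair $(m,\alpha)$, where $m$ is a world of $\mathcal M_\pi$ and $\alpha$ is a sequence of at most $d$ nodes. Points are related componentwise. A point is *possible* in each of three cases:

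- $m\notin Z$;
- $m=z_i$ and $|\alpha|<i$;
- $m=z_{i,\lambda}$, and either $|\alpha|<i$ or $\alpha_i=\lambda$.

A possible point with $m\in Z$ is *alive* under every labelling. A point $((w,j),\alpha)$ is *alive under $\pi$* if $(w,\pi(\beta\nu))\in H$ for every prefix $\beta\nu$ of $\alpha$ with $\beta$ low. Alive points are closed under prefixes, and

$$\text{for low }\alpha,\quad((w,j),\alpha)\text{ is alive iff }(w,\pi(\alpha))\in H.\tag{4}$$

In Section 8 we shall need to know that preconditions get their truth values for reasons that depend very little on $\pi$. We therefore introduce a stronger, partial notion of truth.

**Definition 8 (Plain truth).** A step $h\sim_ch'$ between points is *safe* if $h'$ is alive under every labelling under which $h$ is. For subformulas of preconditions we define:

- an atom is *plainly true* or *plainly false* according to its value in $\mathcal M_\pi$;
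- negation exchanges the two values;
- a conjunction is plainly true if all its conjuncts are, and plainly false if one of them is;
- $K_cB$ is plainly true at $h$ if $B$ is plainly true at all possible points $h'\sim_ch$, and plainly false if some safe $c$-step leads to a point where $B$ is plainly false.

No atom $r_{\beta,\nu}$ occurs under a modality. So the plain values of subformulas $K_cB$ do not depend on $\pi$.

**Lemma 3.** *Let $h=(m,\alpha)$ be alive under $\pi$, with $|\alpha|=l<d$, and let $\nu$ be a node.*

1. *At $h$, $\mathrm{pre}(\nu)$ is plainly true if $h\nu$ is alive, and plainly false otherwise.*
2. *Each of its clauses, except possibly* (C3) *for $\beta=\alpha$, has a plain value at $h$ that does not depend on $\pi$.*

*Proof.* From any $(w,j)$, $L-1$ alternating steps lead to $(w,d+1)$, whichever of $a,b$ comes first. We climb one layer when we can, and otherwise stay in place. One more step leads to any member of $Z$. From a world in $Z$ we simply stay in place until the last step.

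Keep the events fixed along this walk. If $l<i$, it ends safely at $(z_i,\alpha)$, so $\Diamond_az_i$ is plainly true. If $l\ge i$, no possible point of length $l$ has world $z_i$, so $\Diamond_az_i$ is plainly false. Hence $\mathrm{St}_l$ is plainly true at $h$, and every other $\mathrm{St}_{l'}$ is plainly false.

Let $\beta\neq\alpha$ be low and of length $l$, and pick $i$ with $\beta_i\ne\alpha_i$. By (3), $\alpha_i$ is at distance greater than $L$ from $\lambda=\beta_i^c$ for some $c\in\{a,b\}$. Every possible point of length $l$ with world $z_{i,\lambda}$ has $\lambda$ as its $i$-th event. So $\Diamond_cz_{i,\lambda}$ is plainly false at $h$, and so is the clause (C3) for $\beta$. This proves the second claim.

Suppose now that $\alpha$ is low and $m\notin Z$. Follow the walk above while moving the $i$-th event along its $c$-probe. The first $L-1$ steps are safe, because labels stay the same and depths do not decrease. The last step can be taken to a possible point with world $z_{i,\alpha_i^c}$, and is then safe too. Hence the clause (C3) for $\alpha$ has the plain value of $r_{\alpha,\nu}$. If $m\in Z$, that clause is plainly false.

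So every clause has a plain value, and some clause is plainly true in exactly three cases:

- $m=z_{l+1}$;
- $m=z_{l+1,\lambda}$ with $\lambda\ne\nu$;
- $m=(w,j)$, $\alpha$ is low, and $(w,\pi(\alpha\nu))\notin H$.

These are exactly the cases in which $h\nu$ is not alive. ∎

**Lemma 4.**

1. *For $l\le d$, updating $\mathcal M_\pi$ $l$ times with $\mathrm U_k$ gives exactly the alive points of length $l$. At these points, plain values are truth values.*
2. *If $\pi$ is full, then $A_k$ is true at $(w,0)$ in $\mathcal M_\pi$ iff $A$ is true at $w$ in $\mathcal H$ under $g$.*

*Proof.* (1) Alive points are possible, and safe steps preserve being alive. By induction on formulas, plain values are therefore truth values in the model formed by the alive points of length $l$. The first statement now follows from Lemma 3 by induction on $l$.

(2) Let $B$ be a subscheme of $A$, let $\gamma$ assign nodes to its free variables, and let $((w,j),\alpha)$ be alive. Suppose that $j$, $|\alpha|$, and the depths of the nodes in $\alpha$ and $\gamma$ are all at most $d-d(B)$. We show that the instance of $B$ under $\gamma$ is true at this point iff $B$ is true at $(w,\pi(\alpha))$ under $\pi\circ\gamma$.

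Atoms and Boolean connectives are immediate. The cases $\mathrm{pre}(t)$ and $[t]B'$ follow from part 1 and (4). For $\bigwedge_{t\sim_cx}B'$, the class of $\gamma(t)$ is mapped onto the class of its label, and depths grow by at most one.

For $K_cB'$ we have $j<d$. So the $c$-class of $(w,j)$ projects onto that of $w$, and lies in layers at most $j+1$. The classes of the nodes of $\alpha$ behave as in the previous case. By (4), the alive points related to $((w,j),\alpha)$ are therefore mapped onto the histories related to $(w,\pi(\alpha))$, and the inductive hypothesis applies to each. ∎

**Theorem 5.** *Let there be at least two agents, and let $A$ be a scheme.*

1. *$A$ is a law iff it is valid in all finite history models.*
2. *$A$ is derivable in* IDHS *iff all its infinitary instances are valid.*

*Proof.* (1) An invalid instance has a finite counter-model, which gives a finite history model by Lemma 1. Conversely, if $A$ fails in a finite history model, then $A_k$ is invalid for $k\ge|E|$, by Lemma 4.

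(2) One direction follows from soundness and Lemma 1. If $A$ is not derivable, it fails in a countable history model by Theorem 2. Then $A_\omega$ is invalid by Lemma 4. ∎

## 6 Non-Axiomatisability

A *tile set* is a finite set $T$ with two binary relations $R_1,R_2$. A *tiling* is a map $\tau:\mathbb Z^2\to T$ such that $\tau(i,j)\,R_1\,\tau(i+1,j)$ and $\tau(i,j)\,R_2\,\tau(i,j+1)$ for all $i,j$. It is *periodic* if it factors through $(\mathbb Z/n\mathbb Z)^2$ for some $n\ge 1$. By compactness, a tiling of $\mathbb N^2$ yields one of $\mathbb Z^2$.

We use the following results of Berger (1966) and Gurevich and Koryakov (1972); see also Börger, Grädel and Gurevich (1997). The tile sets with no tiling form a $\Sigma^0_1$-complete set, and so do those with a periodic tiling. No decidable set separates these two sets. In particular, some tile set has tilings but no periodic one.

We shall represent rows by worlds that $a$ cannot distinguish, and columns by events that $b$ cannot distinguish. One update then produces a grid. The event of a second update holds a copy of one row or column, which can be compared with the next.

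There is one difficulty. After an update, a modality moves the world and the events together, so the witness for $\hat K_a$ may lie off the grid. We return to the grid by a detour through a world marked with an atom $p$. For this purpose put

$$\mathrm{Row}\,B:=K_b(p\to K_aK_bB).$$

Take an event letter $e$, and formula letters $S$, $S'$ and $P_t,U_t,U'_t$ for $t\in T$. Let $\sigma=babab$, and let $Q$ range over $S$, $S'$ and the $P_t$. Define

$$\begin{aligned}
\Theta_1:={}&K_b\bigwedge_t(P_t\to K_aU_t)\;\land\;K_a\Big(S'\to\mathrm{Row}\bigwedge_{(t,t')\notin R_1}\neg(U_t\land P_{t'})\Big),\\
\Theta_2:={}&K_a\bigwedge_t(P_t\to K_bU'_t)\;\land\;\mathrm{Row}\Big(S\to K_a\bigwedge_{(t,t')\notin R_2}\neg(U'_t\land P_{t'})\Big),\\
\Lambda:={}&\bigvee_tP_t\land\mathrm{pre}(e/\sigma)\land\bigwedge_Q(Q\to[e/\sigma]Q)\land(S\to\langle e/\sigma\rangle\Theta_1)\land(S'\to\langle e/\sigma\rangle\Theta_2),\\
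\Phi_T:={}&K_a\hat K_bp\;\land\;K_a\langle e/b\rangle(S\land\hat K_aS')\;\land\;K_aK_b\big(\mathrm{pre}(e/ba)\land[e/ba]\Lambda\big).
\end{aligned}$$

The scheme $\Phi_T$ is variable-free.

**Lemma 6.** *If $T$ has a tiling, then $\Phi_T$ is true at a world of a history model. If the tiling is periodic, the model can be taken finite.*

*Proof.* Let $\tau$ be defined on $I^2$, where $I$ is $\mathbb Z$ or $\mathbb Z/n\mathbb Z$. Put $W=I\times\{0,1\}$. The worlds $(i,0)$ form one $a$-class, $(i,0)\sim_b(i,1)$, and $p$ is true exactly at the worlds $(i,1)$.

The main events are the elements of $I\times\{1,\dots,5\}$. The events $(j,1)$ form one $b$-class, and

$$(j,1)\sim_a(j,2)\sim_b(j,3)\sim_a(j,4)\sim_b(j,5).$$

All other classes of worlds and events are singletons. Main events are executable at every history. Interpret $e$ as $(0,1)$, so that every $(l,5)$ lies in $e/\sigma$.

Each formula letter is the precondition of a further isolated event, so we can choose freely where it is true. Say that the histories $((i,\cdot),(j,\cdot))$ and $((i,\cdot),(j,\cdot)(l,\cdot))$ have *row* $i$ and *column* $j$, and that the second has *tag* $l$. At these histories, make:

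- $S$ true iff $i=j$, and $S'$ true iff $i=j+1$;
- $P_t$ true iff $t=\tau(i,j)$;
- $U_t$ true iff $t=\tau(l,j)$, and $U'_t$ true iff $t=\tau(i,l)$, when there is a tag.

Steps for $b$ preserve the row, and steps for $a$ preserve the column. The operator $\mathrm{Row}$ preserves the row, since $(i,1)$ is alone in its $a$-class. Any four steps from a history ending in $(l,5)$ preserve the tag, and $\Theta_1,\Theta_2$ nest at most four knowledge modalities.

Consider a history of length one where $S$ holds, with row and column $i$, and extend it by $(i,5)$. The first conjunct of $\Theta_1$ holds, because $P_t$ in row $i$ and $U_t$ in the same column $j$ both say that $t=\tau(i,j)$. The second conjunct inspects only row $i+1$, where it says that $\tau(i,j)\,R_1\,\tau(i+1,j)$.

Similarly, extend a history where $S'$ holds, with column $j$, by $(j,5)$. The first conjunct of $\Theta_2$ holds, because $P_t$ in column $j$ and $U'_t$ in the same row $i$ both say that $t=\tau(i,j)$. The second inspects only column $j+1$, where it says that $\tau(i,j)\,R_2\,\tau(i,j+1)$.

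The remaining conjuncts of $\Lambda$ and $\Phi_T$ are immediate. So $\Phi_T$ is true at $(0,0)$. ∎

**Lemma 7.** *Let $\Phi_T$ be true at a world $w_0$ of a history model. Then there are pairwise $\sim_a$-related worlds $w_0,w_1,\dots$ and pairwise $\sim_b$-related events $x_0,x_1,\dots$ such that every $(w_i,x_j)$ is a history and*

$$\tau(i,j):=\text{the first }t\text{ such that }P_t\text{ is true at }(w_i,x_j)$$

*is a tiling of $\mathbb N^2$.*

*Proof.* Given $w_i$, the second conjunct of $\Phi_T$ provides $x_i\in e/b$ with $S$ true at $(w_i,x_i)$. It also provides a history $(w_{i+1},x_i')\sim_a(w_i,x_i)$ at which $S'$ is true. The first conjunct provides $v_i\sim_bw_i$ satisfying $p$.

By the third conjunct, each $w_i$ and $v_i$ forms a history with each $x_j$ and $x'_j$, and $\Lambda$ is true there. Hence $\tau$ is defined. Moreover, these histories can be extended by every $y\in e/\sigma$, and such extensions preserve the truth of $S$, $S'$ and the $P_t$.

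For every such $y$ there is a path of histories

$$(w_{i+1},x'_iy)\sim_b(v_{i+1},x'_iy)\sim_a(v_{i+1},x_iy)\sim_b(w_{i+1},x_jy).$$

Consequently,

$$\text{if }\mathrm{Row}\,B\text{ is true at }(w_{i+1},x'_iy),\text{ then }B\text{ is true at every }(w_{i+1},x_jy).\tag{5}$$

Fix $i,j$, and let $t=\tau(i,j)$.

For $R_1$, choose $y\in e/\sigma$ with $\Theta_1$ true at $(w_i,x_iy)$. Since $P_t$ is true at the $b$-related history $(w_i,x_jy)$, the first conjunct makes $U_t$ true at $(w_{i+1},x_jy)$. Since $S'$ is true at the $a$-related history $(w_{i+1},x'_iy)$, the second conjunct and (5) give $t\,R_1\,\tau(i+1,j)$.

For $R_2$, choose $y\in e/\sigma$ with $\Theta_2$ true at $(w_{j+1},x'_jy)$. Since $P_t$ is true at the $a$-related history $(w_i,x_jy)$, the first conjunct makes $U'_t$ true at $(w_i,x_{j+1}y)$. By (5), the implication in the second conjunct holds at $(w_{j+1},x_{j+1}y)$, where $S$ is true. That history is $a$-related to $(w_i,x_{j+1}y)$, so $t\,R_2\,\tau(i,j+1)$. ∎

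**Theorem 8 (Non-axiomatisability).** *Let there be at least two agents. The following hold for arbitrary schemes, and also for variable-free schemes.*

1. *The set of laws is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.*
2. *Derivability in* IDHS *is $\Sigma^0_1$-complete, and no decidable set of laws contains all derivable schemes.*
3. *With exactly two agents, validity of all instances remains $\Pi^0_1$-hard if event models may be infinite, with finite epistemic formulas as preconditions.*

*Proof.* Suppose that a tiling of $\mathbb N^2$ has the form $\tau(i,j)=F(r(i),s(j))$, where $r$ and $s$ have finite range. Choose $i<i'$ with $r(i)=r(i')$, and $j<j'$ with $s(j)=s(j')$. Repeating the block $[i,i')\times[j,j')$ gives a periodic tiling.

(1) In a finite history model, the tiling of Lemma 7 has this form, with $r(i)=w_i$ and $s(j)=x_j$. By Lemma 6 and Theorem 5, $\neg\Phi_T$ is therefore a law iff $T$ has no periodic tiling. This gives hardness. The set of laws is in $\Pi^0_1$ because validity of each instance is decidable.

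(2) By Lemmas 6 and 7 and Theorem 2, $\neg\Phi_T$ is derivable iff $T$ has no tiling. A decidable set lying between the derivable schemes and the laws would separate the tile sets without a tiling from those with a periodic one.

(3) If $T$ has a periodic tiling, some $\mathrm U_k$ with $k$ finite gives an invalid instance of $\neg\Phi_T$. Conversely, suppose that $\Phi_T$ is true for an event model of the stated kind, and apply Lemmas 1 and 7. Each $P_t$ is now a Boolean combination of finitely many atoms, formulas $K_bB$ and formulas $K_aB$. At $(w_i,x_j)$, the values of the first two kinds depend only on $i$, and those of the third kind only on $j$. So the tiling again has the form above, and $T$ has a periodic tiling. ∎

**Remark 2.** The original calculus requires every variable in the store to be linked to a concrete event. This does not affect undecidability. Prefix $\neg\Phi_T$ with $\bigwedge_{o_f\sim_af}$ for each letter $f$, where the $o_f$ are distinct concrete events with precondition $\top$. If $T$ has no tiling, the result is derivable by (R$\bigwedge$). If $T$ has a tiling, the model of Lemma 6 still refutes it: interpret $o_e$ as $e$, and add an always executable event $o_f$ to the $a$-class of every other letter.

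## 7 Completeness for Box Schemes

The grid in Lemma 7 exists because $\mathrm{pre}(e/\sigma)$ forces many events to be executable together. Box schemes cannot say this, and they are not affected by the presence of events that are never executed. This makes a filtration possible.

**Theorem 9.** *Let there be at least two agents. A box scheme is a law iff it is derivable in* IDHS*, and this is decidable.*

*Proof.* Derivable schemes are laws, derivability is in $\Sigma^0_1$, and being a law is in $\Pi^0_1$. By Theorems 2 and 5, it therefore suffices to show that a box scheme $A$ which fails in a history model, under some $g$, also fails in a finite one.

Write $\mathrm{pre}(e)$ as $\langle e\rangle\top$, and let $\Sigma$ be the set of subschemes of $A$ in the grammar of Definition 4. We may delete all histories longer than $d(A)$. Let $n\ge1$ bound the lengths of the words $\sigma$ in $A$.

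Call the events $g(e)$, for letters $e$ of $A$, *named*, and call their classes named too. The *position* $\mathrm{pos}(f)$ of an event is the set of pairs $(e,\sigma)$ with $|\sigma|\le n$ and $f\in e/\sigma$. Let $\mathrm{pos}_c(f)$ consist of those pairs in which $\sigma$ ends with $c$. It depends only on the $c$-class of $f$. It shows whether that class is named, and if so it determines the class. Likewise, $\mathrm{pos}(f)$ identifies $f$ when $f$ is named.

We define two invariants of a history $h$, starting from the longest histories. Its *$c$-view* consists of:

- the schemes $K_cB\in\Sigma$ true at $h$;
- all pairs $(\mathrm{pos}_c(f),\ c\text{-view of }h'f)$, where $h'\sim_ch$, $h'f\in H$, and the $c$-class of $f$ is named.

Histories related by $\sim_c$ have the same $c$-view. Hence a view contains at most one pair for each named class. The *type* of $h$ consists of:

- the members of $\Sigma$ true at $h$;
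- its $c$-views, for all agents $c$;
- all pairs $(\mathrm{pos}(f),\ \text{type of }hf)$ with $hf\in H$.

There are only finitely many types.

The new worlds are the types of the old worlds. Two of them are $\sim_c$-related if they have the same $c$-view, and each satisfies the atoms it contains. The new events are the named events, together with all pairs $(\mathrm{pos}(f),\theta)$ where $f$ is unnamed and $\theta$ is *any* type. Each new event thus has a position. Two new events are $\sim_c$-related if they have the same $\mathrm{pos}_c$ and, unless this belongs to a named class, their types have the same $c$-view.

Map histories to the new structure as follows. Let $\rho(w)$ be the type of $w$. Let $\rho(hf)$ be $\rho(h)$ followed by $f$ if $f$ is named, and by $(\mathrm{pos}(f),\text{type of }hf)$ otherwise. The new histories are the values of $\rho$. We need three facts.

(a) *$\rho(h)$ determines the type of $h$.* We use induction on the length of $h$. If the last event is unnamed, the type is recorded in its image. If it is named, the type can be read off from the type of the preceding history.

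(b) *If $h\sim_ch'$ then $\rho(h)\sim_c\rho(h')$, and if $\rho(h)\sim_c\rho(h')$ then $h$ and $h'$ have the same $c$-view.* The first part is immediate. The second follows by induction on length. If the last events lie in unnamed classes, it holds by definition. Otherwise they lie in the same named class, and the common $c$-view of the preceding histories has only one pair for that class.

(c) *For $|\sigma|\le n$, a new event $x$ lies in $e/\sigma$ iff $(e,\sigma)\in\mathrm{pos}(x)$.* This is clear for the empty word. If $x\sim_cx'\in e/\sigma$, then $\mathrm{pos}(x')$ contains $(e,\sigma)$ and hence $(e,\sigma c)$. So $(e,\sigma c)\in\mathrm{pos}(x)$.

Conversely, let $x$ have the position of an old event $f\in e/\sigma c$, and choose $f'\sim_cf$ in $e/\sigma$. Let $x'=f'$ if $f'$ is named. Otherwise let $x'=(\mathrm{pos}(f'),\theta)$, where $\theta$ is the type in $x$, or any type if $x$ is named. Then $x\sim_cx'$, and $x'\in e/\sigma$ by induction. This proves (c).

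Now every $B\in\Sigma$ is true at $\rho(h)$ iff it is true at $h$, by induction on $B$. For $K_cB$ use (b). For $[e/\sigma]B$, fact (a) shows that the one-step extensions of $\rho(h)$ are exactly the histories $\rho(hf)$ with $hf\in H$. By (c), the last event of $\rho(hf)$ lies in $e/\sigma$ iff $f$ does. Hence $A$ fails in the new model, which is finite. ∎

## 8 The Gap Theorem

By Theorem 8, IDHS must miss some laws. We now show that the laws it misses can be characterised within ordinary, finite DEL, by the size of the proofs of their instances.

**Definition 9 (Ground calculus).** The *ground calculus* uses concrete events in place of free variables. For a concrete event $f$, $\mathrm{pre}(f)$ is its actual precondition. The connective $\bigwedge_{f\sim_cx}$ is kept. There is no store, and $\approx_c$ is the relation of the event model. The axioms and rules are those of IDHS, with two changes:

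- (R$\bigwedge$) has one premise for each event in the relevant class;
- (RK) has one premise for each sequence $\beta\sim_c\alpha$.

Derivations are again cut-free trees.

Thus each fresh variable is replaced by a case distinction, and preconditions can be decomposed like any other formula. We write $|\mathrm M|$ for the number of events of $\mathrm M$ plus the total length of its preconditions.

**Theorem 10 (Gap).** *Let there be at least two agents, and let $A$ be a scheme.*

1. *If $A$ is derivable in* IDHS*, its instances in event models $\mathrm M$ have ground derivations of size polynomial in $|\mathrm M|$.*
2. *Otherwise there is a constant $C$ such that, for every finite $k$, each ground derivation of $A_k$ has at least $2^{\lfloor k/C\rfloor}$ leaves. Here $|\mathrm U_k|$ is polynomial in $k$.*

*Proof.* (1) Fix a derivation of $A$. Working upwards, substitute concrete events for its variables in all ways that respect the store. Every inference becomes a ground inference with polynomially many premises. The height and the number of formulas in each hypersequent are bounded independently of $\mathrm M$, so the size is polynomial.

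(2) By Theorem 2, $A$ is false at a world $w_0$ of a history model $\mathcal H$, under some $g$. We use the constructions of Section 5 for $\mathcal H$ and $g$. Below, *bounded* means bounded independently of $k$ and of the derivation.

We climb the derivation while reading nodes as events of $\mathcal H$, and we fix their labels only when two premises are open to us. This is an adversary argument in the style of Pudlák and Impagliazzo (2000) and Riis (2001).

*Formulas in the derivation.* Call a formula *inner* if it is a subformula of a precondition of $\mathrm U_k$, including the precondition itself. Every other formula in the derivation is *outer*: it arises from a subscheme of $A$ by substituting nodes for the free variables. The preconditions use fresh atoms, and $\mathrm{pre}(\nu)$ is the only one containing $r_{\epsilon,\nu}$. So an outer formula can be read back unambiguously as a scheme with nodes as its letters.

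Let $\delta(u)$ be the distance of a component $u$ from the root, two components being adjacent if they share a class. Inspection of the rules gives the following bounds. If an outer formula of depth $i$ occurs in $(u,\alpha)$, then $\delta(u)$, $|\alpha|$, and the depths of the nodes in $\alpha$ and in the formula are at most $d-i$. Inner formulas occur only in cells with $|\alpha|<d$.

*The invariant.* Given a labelling $\pi$, send each component $u$ to a world $m_u$ of $\mathcal M_\pi$. We require that the root goes to $(w_0,0)$ and that each $c$-class goes into a $\sim_c$-class. If $\delta(u)\le d$, then $m_u$ has the form $(w,j)$ with $j\le\delta(u)$. Say that the hypersequent is *refuted* if, for each cell $(u,\alpha)$:

- the point $(m_u,\alpha)$ is alive;
- at this point, inner formulas on the left are plainly true and those on the right are plainly false;
- at the history $(w,\pi(\alpha))$ of $\mathcal H$, with nodes read as their labels, outer formulas on the left are true and those on the right are false.

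When an outer formula is decomposed into a precondition, the two ways of evaluating that precondition agree, by Lemma 3 and (4). By Lemma 4(1), no axiom is refuted.

A *condition* consists of a set $X$ of nodes, closed under parents, together with a labelling. It *allows* the labellings that agree with that one on $X$. A hypersequent is *good* for a condition if there are functions $\pi\mapsto m_u(\pi)$ on the allowed labellings such that:

- the hypersequent is refuted under every allowed labelling;
- each $m_u$ depends only on the labels of a fixed set of at most $s\cdot\min(\delta(u),d)$ nodes, where $s$ is the number of variables of $A$.

The end hypersequent is good for a condition with $X=\emptyset$.

*Claim.* There is a constant $C$ with the following property. Suppose that the conclusion of an inference is good for a condition with $|X|\le k-C$. Then either some premise is good for the same condition, or two different premises are good for conditions with at most $|X|+C$ nodes.

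Closing a set under parents multiplies its size by a bounded factor, and we do so tacitly. There are three cases.

*Case 1: (R$\bigwedge$), or (RK) on an outer formula in a cell $(u,\alpha)$ with $\alpha\ne\epsilon$.* Add to $X$ the nodes of the principal formula, those of $\alpha$, and those on which $m_u$ depends. The formula now has the same reading in $\mathcal H$ under all allowed labellings, and it is false. Choose a witness in $\mathcal H$. For (R$\bigwedge$) this is an event, and for (RK) it is a world $w'$ with $|\alpha|$ events.

Treat the witnessing events one at a time. Let $f$ be such an event, and let $\mu\in X$ be the head of the relevant $c$-class of nodes, so that $f\sim_c\pi(\mu)$. Since $|X|<k$, there is $1\le n\le k$ such that neither twin $\mu(c,n,0)$, $\mu(c,n,1)$ is in $X$. Give both twins and all their descendants the label $f$. This changes no label in $X$. Then add the twins to $X$.

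For (RK), send the new component to $w'$, in the layer of $m_u$. Either twin can serve as the witness, so at least two premises are good.

*Case 2: (RK) on an outer formula $K_cB$ in a cell $(u,\epsilon)$.* There is one premise, and we keep the condition. Let $u_0$ be the member of the $c$-class of $u$ nearest to the root. For each allowed $\pi$, choose a world of $\mathcal H$ falsifying $B$ in the relevant $c$-class, and place it in the layer of $m_{u_0}(\pi)$.

This choice can be made from $m_{u_0}(\pi)$ and the labels of the at most $s$ nodes in $B$. The new component has distance $\delta(u_0)+1\le d$ from the root, so the bound on dependence is preserved.

*Case 3: any other inference.* For each allowed $\pi$ we choose a refuted premise, using the labels of a bounded set of nodes that does not depend on $\pi$.

- For (LK) and (L$[\cdot]$), choose the last premise if its target point is alive. Otherwise take the first prefix of that point which is not alive, and choose the premise with the corresponding precondition on the right. Lemma 3 shows that it is refuted. The choice depends on one function $m_v$ and at most $d$ further nodes.

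- For the right conjunction rule, choose a conjunct that is false, or plainly false. For an outer formula, this depends on $m_u$ and the nodes of the formula and the cell. For an inner formula, Lemma 3(2) shows that it depends on $m_u$ and at most one atom $r_{\beta,\nu}$, hence on at most $d$ further nodes.

- For (RK) on an inner formula, choose a safe step that witnesses plain falsity. Both the premise and the new world are determined by $m_u$. The new component is at least as far from the root as $u$, so the bound on dependence is preserved.

- The remaining rules have one premise, which is refuted by the definitions. For (Recall) and (R$[\cdot]$) we also use Lemma 3 and (4).

If all allowed labellings choose the same premise, that premise is good for the same condition. Otherwise take two allowed labellings that choose different premises. For each of them, add to $X$ the bounded set of nodes that determines the choice. This proves the Claim.

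Finally, a good hypersequent is never a leaf. Starting from the end hypersequent, we can therefore split into two good premises at least $\lfloor k/C\rfloor$ times along every path. This gives the required number of leaves. ∎

**Corollary 11.** *Let there be at least two agents. No algorithm decides, given a variable-free law, whether its instances have ground derivations of polynomial size.*

*Proof.* Let $T_0$ have tilings but no periodic one. The product tile set $T\times T_0$ never has a periodic tiling, so $\neg\Phi_{T\times T_0}$ is always a law. It is derivable iff $T$ has no tiling. Now apply Theorem 10. ∎

## 9 Conclusions

Over S5 with at least two agents, each instance of a scheme can be decided, but the laws cannot be recursively axiomatised. Among variable-free schemes the obstacle is a single construct, which says that all the events an agent considers possible are executable.

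These results also bear on the three questions left open for the event store calculus. Its derivability problem is undecidable, although it is decidable on box schemes. Failed proof search yields counter-models, but in general they belong to infinitary DEL. As for complexity, the calculus derives every law whose instances have polynomial-size cut-free ground derivations, and the remaining laws, such as (2), require exponential size.

Several questions remain. The construction of Section 5 needs two agents, so we have not treated the single-agent case. The filtration in Theorem 9 gives no elementary bound, and the exact complexity of the box laws is open. It would also be useful to know whether Theorem 9 survives the addition of common knowledge, and which laws have instances with short proofs when cut is allowed.
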